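# Distributed Online Optimization When Decisions Are the Only Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed online convex optimization with long-term constraints when the units cannot exchange messages. Each unit only sees its neighbors' decisions, corrupted by Gaussian noise. We determine the optimal dependence of regret and constraint violation on the horizon $T$, up to logarithmic factors. For convex losses, regret $\tilde{\mathcal O}(\sqrt T)$ remains achievable, with no violation. For strongly convex losses, the optimal regret rises from $\log T$ to $\tilde\Theta(T^{1/3})$. Moreover, for $c\in[1/3,1/2]$, the least worst-case violation compatible with regret $\tilde{\mathcal O}(T^c)$ is
$$\tilde\Theta\big(T^{\min\{\bar h(1/2-c),\ (1-c)/2\}}\big),$$
where $\bar h$ is the larger of $2$ and the network diameter. Violating the constraints is thus necessary even with unlimited computation, and the network topology enters the exponent of $T$.

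## 1 Introduction

In distributed Online Convex Optimization (OCO), $N$ units observe separate streams of convex losses, and each unit must perform well on the sum of all streams. The formulation of Yuan, Proutiere and Shi [1] has two features that we bring together. First, their framework lets a unit pass its *decision* to its neighbors. Second, decisions may leave the feasible set, at a price recorded by the cumulative constraint violation.

When decisions are received exactly, neither feature affects the optimal rates. Projected distributed gradient descent exchanges only decisions, stays feasible, and has regret $\mathcal O(\sqrt T)$, or $\mathcal O(\log T)$ under strong convexity [2]. Violation then serves only to avoid projections.

We ask what happens when decisions are seen through noise. Consider radio transmitters that must settle on a common power profile without a control channel. Each can measure, imperfectly, what its neighbors emit. To tell them something, it must deviate from the profile it considers best. Large deviations are easier to notice, but they incur losses and may break the power limits. Regret and violation become the cost of communicating. How much of each is needed?

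### 1.1 The Framework

The units $\mathcal V=\{1,\dots,N\}$, $N\ge2$, are linked at time $t$ by a directed graph $(\mathcal V,\mathcal E_t)$. The losses $\ell_{i,t}$ are arbitrary, but fixed before the process starts.

**Optimization process.** At step $t$, unit $i$ selects $x_i(t)$ in the ball $\mathcal B=\{x\in\mathbb R^d:\|x\|\le R\}$ and then learns $\ell_{i,t}$. For each $(j,i)\in\mathcal E_t$, it observes
$$x_j(t)+\text{an independent }\mathcal N(0,I_d)\text{ vector},$$
labeled by $j$. It receives nothing else. Any other fixed noise level reduces to this one by rescaling. The units know the network, the constraints and the problem parameters. They share a random seed that is independent of the losses.

**Decision constraints.** The feasible set is $\mathcal X=\{x:c_s(x)\le0,\ s=1,\dots,p\}$.

**Regret and constraint violation.** Write $\ell_t=\sum_j\ell_{j,t}$, and let $x^\star$ minimize $\sum_t\ell_t$ over $\mathcal X$. We use the expected criteria of [1]:
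$$\textsf{E-SReg}(T)=\max_i\ \mathbb E\sum_{t=1}^T\big[\ell_t(x_i(t))-\ell_t(x^\star)\big],\qquad \textsf{E-CACV}(T)=\mathbb E\sum_{t,i,s}[c_s(x_i(t))]_+ .$$

### 1.2 Main Results

**Convex losses.** Our algorithm has regret $\tilde{\mathcal O}(\sqrt T)$ and never leaves $\mathcal X$. This matches the centralized limit up to logarithms.

**Strongly convex losses.** Let $h$ be the network diameter, $\bar h=\max\{h,2\}$, and
$$\nu(c)=\min\{\bar h(1/2-c),\ (1-c)/2\}.$$
For every $c\in[1/3,1/2]$, the algorithm achieves regret $\tilde{\mathcal O}(T^c)$ and violation $\tilde{\mathcal O}(T^{\nu(c)})$. As in [1], the bounds are uniform over $\mathcal X\subseteq\mathcal B$.

**Fundamental limits.** For strongly convex losses, no algorithm has regret $o(T^{1/3})$, even with two units, $d=1$ and $\mathcal X=\mathcal B$. The exponent $\nu(c)$ is optimal for every $c$, on every network we consider.

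### 1.3 Related Work

Long-term constraints were introduced in [3] to save projections and were studied over time-varying networks in [1]. Later centralized methods reach violation $\tilde{\mathcal O}(\sqrt T)$ [4], or none given a strictly feasible point [5]. In these models, a learner that can project onto a fixed known set needs no violation.

Work on limited communication assumes a channel separate from the decisions [6, 7]. With $S$ scheduled communication rounds, the regret scales as $T/\sqrt S$ for convex losses and $T/S$ for strongly convex losses [6]. Simulating each round by large deviations adds $\tilde{\mathcal O}(S)$ regret. In our model this gives $\tilde{\mathcal O}(T^{2/3})$ and $\tilde{\mathcal O}(\sqrt T)$, and we improve both exponents.

The closest result in form is the regret $\tilde\Theta(T/S^2)$ for a single learner with strongly convex losses and $S$ switches [8]. Balancing it against $S$ suggests the exponent $1/3$. It implies neither of our bounds: here no unit knows the total loss, movement is not charged, and small movements also carry information.

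Offline optimization over noisy links is studied in [9]. Signaling through actions appears in control [10], repeated games [11] and multiplayer bandits [12]. We know of no earlier minimax analysis of the present model.

We borrow several tools. The algorithm uses continuous exponential weights [13], explores within the spread of those weights as bandit methods do [14], and samples a random step as in label-efficient prediction [15]. The lower bounds use the fooling-set idea of communication complexity [16], blocks of random signs as in [8], and the contraction of information along noisy paths [17, 18].

**Notation and Terminology.** The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line. They depend only on $d,N,p,R$ and the parameters $G,B,\sigma$ below, and never on $\mathcal X$. The same holds for the threshold implied by "large $T$". The symbols $\tilde{\mathcal O}$ and $\tilde\Theta$ also hide powers of $\log T$. A *sign* is a $\{-1,1\}$-valued variable, and $e_1$ is the first coordinate vector.

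## 2 Algorithm and Upper Bounds

**Assumption 1.** $\mathcal X$ is nonempty and contained in $\mathcal B$.

**Assumption 2.** The functions $\ell_{i,t}$ and $c_s$ are convex, with subgradients of norm at most $G$ on $\mathcal B$.

**Assumption 3.** For some $B\ge1$, the union $\mathcal E_{kB+1}\cup\dots\cup\mathcal E_{(k+1)B}$ is the same for all $k\ge0$. It defines a strongly connected digraph $\mathcal G$ of diameter $h$.

Assumption 3 is stronger than the connectivity assumption of [1], and it gives the network a well-defined diameter. It covers all periodic, jointly strongly connected sequences. No weight matrices are needed.

It suffices to treat the fixed graph $\mathcal G$. For upper bounds, hold each decision for a window of $B$ steps and merge the losses in that window. For lower bounds, keeping all edges present can only help the units. We also assume that $\mathcal X$ has more than one point, since otherwise there is nothing to learn.

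The units maintain a common exponential-weights distribution, which they update rarely. Moving within its spread costs essentially no regret, so the spread serves as a weak channel. They also *bet* that recent trends in the losses will continue. In expectation, these bets recover what is lost by updating rarely. The units leave $\mathcal X$ only when the spread is too small to carry the signals that the bets require.

**The common distribution.** Fix a learning rate $\eta\le T^{-1/3}$ and set
$$q=\max\{1,\eta^2T\},\qquad \rho_*=\eta\,q^{\bar h/2-1}\log^3T,\qquad J=\lceil\log_2T\rceil,\qquad A=1250 .$$
Time is divided into phases $P_1,P_2,\dots$, and phase $k$ is summarized by a convex function $f_k$ defined below. Let $f_0=0$, let $\mu_{-1}=\mu_0$ be uniform on $\mathcal X$ within its affine hull, and let $\mu_k\propto e^{-\eta f_k}\mu_{k-1}$.

Phase $k$ is planned from the mean $m_k$ and covariance $\Sigma_k$ of $\mu_{k-2}$. By a fixed rule, choose orthogonal vectors $v_{k,1},\dots,v_{k,d}$ of nonincreasing length with $\sum_a v_{k,a}v_{k,a}^{\mathsf T}=\Sigma_k/100$. Set
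$$\rho_k=\|v_{k,1}\|,\qquad K_k=\Big\lfloor \frac{1}{\eta\rho_k\log^2T}\Big\rfloor .$$
The points $m_k$ and $m_k\pm v_{k,a}$ are the *anchors* of the phase.

The *report* of unit $j$ on phase $k$ lists the value and a subgradient of $\sum_{t\in P_k}\ell_{j,t}$ at each anchor, rounded to $C\log T$ bits. We normalize $\ell_{j,t}(0)=0$. Summing the reports gives a value $\hat L_y$ and a vector $\hat g_y$ for each anchor $y$. Define
$$f_k(x)=\max_y\Big\{\hat L_y+\hat g_y^{\mathsf T}(x-y)+\tfrac{\sigma N|P_k|}{2}\|x-y\|^2\Big\},$$
where $\sigma\ge0$ is the strong convexity modulus of the losses.

> **Algorithm 1.** For $k=1,2,\dots$, each unit does the following.
> 1. Compute the anchors, $\rho_k$ and $K_k$ from $\mu_{k-2}$.
> 2. If at most $K_k$ steps remain, play $m_k$ until the end. This is the *last* phase.
> 3. Otherwise, for $K_k$ steps, run a *loud* phase if $\rho_k<\rho_*$ and a *quiet* phase if $\rho_k\ge\rho_*$.
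> 4. If $k\ge2$, use the reports received in this phase to form $f_{k-1}$ and $\mu_{k-1}$.

We now describe the two kinds of phases, dropping the index $k$. For a function $f$, write
$$D_a(f)=\frac{f(m+v_a)-f(m-v_a)}2,\qquad Q_a(f)=\frac{f(m+v_a)+f(m-v_a)}2-f(m).$$
In either kind of phase, the seed selects a uniform axis $a\in\{1,\dots,d\}$. Put $z_{j,t}=D_a(\ell_{j,t})$, so that $|z_{j,t}|\le G\rho$.

A sign is *broadcast* by passing it along a shortest-path tree rooted at its owner, one edge at a time, parents first. Each receiver decodes and forwards the result. A unit with no other instruction plays $m$.

**Loud phases.** A sign crosses an edge when the sender plays $\pm Re_1$ for $C\log T$ steps. The phase begins by broadcasting the reports on the previous phase.

The seed also selects a uniform step $\tau$ of the phase. Unit $j$ draws a sign $\omega_j$ with mean $z_{j,\tau}/(G\rho)$. These signs are broadcast as soon as both step $\tau$ and the reports are over. The broadcast is abandoned if the phase ends. Once it is complete, all units play $m+\beta v_a$, where
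$$\beta=-2Ad\,\eta\,G\rho K\sum_j\omega_j. \tag{1}$$

**Quiet phases.** Number the steps $0,\dots,K-1$, and let $b_0=4N^2\lceil 1/(q\rho^2)\rceil$. The seed selects, uniformly and independently, a parity, a sign $\epsilon$, and a scale $b\in\{b_0,2b_0,\dots,2^{J-1}b_0\}$.

Steps of the selected parity are used for signaling. A unit sends $\omega$ by repeatedly playing $m+\epsilon\omega v_1/16$. The receiver takes the sign of the sum of $\epsilon\,v_1^{\mathsf T}(y-m)$ over its observations $y$. Signaling steps alternate between two tasks.

- *Reports.* The reports on the previous phase are broadcast, with $\lceil C\rho^{-2}\log T\rceil$ repetitions per bit and edge.
- *Trends.* Divide the phase into consecutive *cells* of $b$ steps. After cell $I$, unit $j$ draws a sign with mean $\sum_{s\in I}z_{j,s}/(G\rho b)$. It is broadcast during the next cell, with $b/(4N^2)$ repetitions per edge. Let $\omega_{i,j,I}$ be the copy held by unit $i$.

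Trend signs are unreliable. Each edge flips them independently with a known probability $(1-\theta)/2$, where
$$\theta=\mathbb P\Big(|\mathcal N(0,1)|\le \frac{\rho\sqrt b}{32N}\Big)\ge\kappa\min\{1,\rho\sqrt b\}. \tag{2}$$

Call $s<t$ *linked at scale $b$* if
$$\lfloor t/b\rfloor-\lfloor s/b\rfloor\ge2\quad\text{and}\quad\lfloor t/(2b)\rfloor-\lfloor s/(2b)\rfloor\le1 .$$
The steps linked to $t$ form at most two cells, whose signs have arrived by step $t$. At each step $t$ of the other parity, unit $i$ plays $m+\beta_i(t)v_a$, where
$$\beta_i(t)=-4AdJ\,\eta\,G\rho b\sum_{I\text{ linked to }t}\ \sum_j\theta^{-\operatorname{dist}(j,i)}\,\omega_{i,j,I}. \tag{3}$$

**Theorem 1 (Convex losses).** *Under Assumptions 1–3, for large $T$, Algorithm 1 with $\sigma=0$ and $\eta=T^{-1/2}\log^{-3}T$ satisfies*
$$\textsf{E-SReg}(T)\le C\sqrt T\log^4T\qquad\text{and}\qquad\textsf{E-CACV}(T)=0 .$$

Under strong convexity, the units can do better by leaving $\mathcal X$.

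**Assumption 4.** Every $\ell_{i,t}$ is $\sigma$-strongly convex on $\mathcal B$, with $\sigma>0$.

**Theorem 2 (Strongly convex losses).** *Under Assumptions 1–4, for $c\in[1/3,1/2]$ and large $T$, Algorithm 1 with $\eta=T^{-c}$ satisfies*
$$\textsf{E-SReg}(T)\le C\,T^c\log^4T\qquad\text{and}\qquad\textsf{E-CACV}(T)\le C\,T^{\nu(c)}\log^7T .$$

Algorithm 1 computes moments of log-concave distributions, so it is much heavier than the method of [1]. Our subject is what the available information permits.

## 3 Lower Bounds

The next result applies to all randomized algorithms, with no limit on computation or memory.

**Theorem 3 (Limits for strongly convex losses).** *Fix any network satisfying Assumption 3, any $d\ge1$, $p=1$, and parameters with $G\ge2\sigma R>0$. Let $T$ be large. Suppose an algorithm guarantees $\textsf{E-SReg}(T)\le\mathcal R$ and $\textsf{E-CACV}(T)\le V$, with $V\ge1$, on all instances satisfying Assumptions 1, 2 and 4. Then*
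$$\mathcal R\ \ge\ \kappa\max\Big\{T^{1/3},\ \min\Big\{\frac{\sqrt T}{V^{1/\bar h}},\ \frac{T}{V^2}\Big\}\Big\}.$$
*The bound $\mathcal R\ge\kappa T^{1/3}$ holds even if only $\mathcal X=\mathcal B$ is considered.*

Regret $\tilde{\mathcal O}(T^c)$ therefore requires $c\ge1/3$, and violation at least $T^{\nu(c)}$ up to logarithms. Theorem 2 is optimal along the whole curve.

**Network diameter vs. violation.** For regret $\tilde{\mathcal O}(T^{0.45})$, the optimal violation has exponent:

- $0.1$ on a complete graph or a star;
- $0.2$ on a path with five units;
- $0.275$ on any network of diameter at least six.

**Remark 1.** The trade-off concerns guarantees that are uniform over $\mathcal X$. Its hard feasible sets shrink with $T$, and so are small compared with the noise. If $\mathcal X$ contains a segment of fixed length, loud phases can use its endpoints. This gives regret $\tilde{\mathcal O}(T^{1/3})$ without violation, with constants depending on that length.

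## 4 Conclusions

When units communicate only through noisy decisions, convex problems keep their $\sqrt T$ regret up to logarithms, while strongly convex problems have optimal regret $\tilde\Theta(T^{1/3})$. Long-term constraints gain a second purpose, since leaving the feasible set lets a unit be heard. The network diameter determines how much violation is needed. We have not optimized the logarithms or the dependence on $d$ and $N$. Adaptive adversaries and bandit feedback remain open.

## Appendix A. Proof of Theorems 1 and 2

We use two standard facts about a log-concave distribution $\mu$.

- **(F1)** If an affine function $Z$ has mean $0$ and variance $1$ under $\mu$, then its density is at most $1$, $\mu(Z\ge0)\ge1/e$, and $\mu(|Z|>s)\le e^{1-s}$ [19, Section 5].
- **(F2)** If $\mu\propto e^{-F}$ on a convex set and $F$ is $\alpha$-strongly convex, then the covariance of $\mu$ is at most $I/\alpha$ [20].

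Since $|w^{\mathsf T}v_{k,a}|\le\frac1{10}\sqrt{w^{\mathsf T}\Sigma_kw}$ for every $w$, (F1) gives
$$\mu_{k-2}(\mathcal H)\ge \frac1e-\frac1{10}>\frac14\quad\text{for every closed halfspace $\mathcal H$ containing an anchor of phase $k$.} \tag{4}$$
By separation, all anchors lie in $\mathcal X$.

Choose the repetition constants so that every report bit, and every sign in a loud phase, is misread on an edge with probability at most $T^{-2}$. With probability at least $1-1/T$, no such error occurs. We analyze the *ideal* execution, in which these transmissions are always correct. This changes the expected regret and violation by at most $C$. In the ideal execution, the phases, anchors and functions $f_k$ are deterministic.

The reports fit into their phases for large $T$. A loud phase needs $C\log^2T$ steps, and $K_k\ge\kappa T^{1/3}/\log^2T$. A quiet phase needs $C\rho_k^{-2}\log^2T$ steps. This is at most $K_k$ if $\rho_k\ge C\eta\log^4T$, and the threshold $\rho_*\ge\eta\log^3T$ alone does not guarantee that. **We therefore complete the specification of Algorithm 1 as follows: a phase with $\rho_k\ge\rho_*$ whose reports would not fit is run as a loud phase.** Every quiet phase then has $\rho_k\ge\rho_*$, and every loud phase has
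$$\rho_k\le C\rho_*\log T\quad\text{and, more precisely,}\quad\rho_k\le\max\{\rho_*,\ C\eta\log^4T\}.$$
To keep these additional loud phases from causing violation, they send each sign inside $\mathcal X$, by the rule given in Lemma 3(iv).

### A.1 Key lemmas

Let $L_k=\sum_{t\in P_k}\ell_t$. With enough bits in the reports,
$$f_k\le L_k+1/T\ \text{ on }\mathcal B,\qquad |f_k-L_k|\le1/T\ \text{ at the anchors}. \tag{5}$$
Also, $f_k$ is $\sigma N|P_k|$-strongly convex and $C|P_k|$-Lipschitz on $\mathcal B$.

**Lemma 1 (Stability).** *For every $k$, $\chi^2(\mu_k\|\mu_{k-2})\le C/\log^2T$. Moreover, $\mathbb E_{\mu_k}u^2\le2\,\mathbb E_{\mu_{k-2}}u^2$ for every $u(x)=w^{\mathsf T}(x-m_k)$.*

*Proof.* We also prove $\rho_{k+1}\le2\rho_k$, by induction. Let $\mu=\mu_{k-2}$, and let $\mu'$ be $\mu_{k-1}$ or $\mu_k$. Then $\mu'\propto e^{-F}\mu$, where $F$ is $\eta f_{k-1}$ or $\eta(f_{k-1}+f_k)$. By the choice of phase lengths and the induction hypothesis (or $f_0=0$), $F$ is $(\delta/\rho_k)$-Lipschitz with $\delta=C/\log^2T$.

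Let $W=\|x-m_k\|/\rho_k$. Applying (F1) along the principal axes gives $\mathbb E_\mu e^{W/(20d)}\le C$. Hence
$$1+\chi^2(\mu'\|\mu)\le\frac{\mathbb E_\mu e^{2\delta W}}{(\mathbb E_\mu e^{-\delta W})^2}\le1+C\delta .$$
By (F1), $\mathbb E_\mu u^4\le C(\mathbb E_\mu u^2)^2$. Cauchy–Schwarz then gives $\mathbb E_{\mu'}u^2\le(1+C\sqrt\delta)\,\mathbb E_\mu u^2\le2\,\mathbb E_\mu u^2$. Taking $\mu'=\mu_{k-1}$ yields $\rho_{k+1}\le2\rho_k$. $\square$

Using the anchors of phase $k$, define
$$\Psi_k=L_k(m_k)+\tfrac18\max_aQ_a(L_k)-A\eta\sum_aD_a(L_k)^2 .$$
This is the loss a unit can afford in phase $k$. The second term is its allowance for moving around $m_k$. The third is what its bets must earn.

**Lemma 2 (Affordable loss).** $\sum_k\Psi_k\le\sum_t\ell_t(x^\star)+\eta^{-1}d\log T+C$.

*Proof.* Let $H_k^2=\int(\sqrt{d\mu_k}-\sqrt{d\mu_{k-2}})^2$. Recall that total variation is at most the Hellinger distance, whose square is at most $\mathrm{KL}\le\chi^2$. By Lemma 1, $H_k\le1/(200\sqrt d)$.

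Fix $k$ and $w\in\partial f_k(m_k)$. Put $u(x)=w^{\mathsf T}(x-m_k)$ and $\phi=f_k-f_k(m_k)-u\ge0$. Let $\Phi$ be the largest value of $\phi$ at an anchor. By convexity, $\phi\ge\Phi$ on a halfspace containing that anchor. So (4) gives
$$\mathbb E_{\mu_k}\phi\ge(1/4-H_k)\Phi .$$
Since $\mathbb E_{\mu_{k-2}}u=0$, Cauchy–Schwarz and Lemma 1 give
$$|\mathbb E_{\mu_k}u|\le H_k\sqrt{2\mathbb E_{\mu_k}u^2+2\mathbb E_{\mu_{k-2}}u^2}\le25H_k\Big(\sum_a(w^{\mathsf T}v_{k,a})^2\Big)^{1/2}.$$
We have $|w^{\mathsf T}v_{k,a}-D_a(f_k)|\le\Phi/2$ and $Q_a(f_k)\le\Phi$. Combining these estimates with $25xy\le x^2/(4\eta)+625\eta y^2$ yields
$$f_k(m_k)+\tfrac18\max_aQ_a(f_k)-625\eta\sum_aD_a(f_k)^2\le\mathbb E_{\mu_k}f_k+\frac{H_k^2}{4\eta}. \tag{6}$$

By the triangle inequality, $\sum_kH_k^2\le4\sum_k\mathrm{KL}(\mu_k\|\mu_{k-1})$. Also,
$$\mathbb E_{\mu_k}f_k+\eta^{-1}\mathrm{KL}(\mu_k\|\mu_{k-1})=-\eta^{-1}\log\mathbb E_{\mu_{k-1}}e^{-\eta f_k}.$$
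The right-hand sides of (6) therefore sum to at most $-\eta^{-1}\log\mathbb E_{\mu_0}e^{-\eta\sum_kf_k}$.

The set $(1-1/T)x^\star+\mathcal X/T$ has $\mu_0$-measure at least $T^{-d}$. On it, $\sum_kf_k\le\sum_kf_k(x^\star)+C$. Finally, use (5) to replace $f_k$ by $L_k$, noting that $D_a(f_k)^2\le2D_a(L_k)^2+2/T^2$ and that there are at most $T$ phases. $\square$

**Lemma 3 (One phase).** *For every unit $i$, the excess $\mathbb E\sum_{t\in P_k}\ell_t(x_i(t))-\Psi_k$ is at most:*

1. *(i) $C/\eta$ in the last phase;*
2. *(ii) $C\eta K_k\rho_k^2+C\log^2T$ in a loud phase with $\rho_k<\rho_*$;*
3. *(iii) $C\eta K_k(\rho_k^2+1/q)$ in a quiet phase.*

*(iv) A phase with $\rho_k\ge\rho_*$ whose reports would not fit can send them inside $\mathcal X$ with a block code, keeping the trend signs and bets of a quiet phase. It then obeys (iii).*

*Decisions lie in $\mathcal X$, except during $C\log^2T$ steps of each phase of type (ii).*

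*Proof.* (i) We have $Q_a\ge0$ and $|D_a(L_k)|\le NG\rho_kK_k\le NG/\eta$, which gives the bound.

For the other cases, drop $k$ and set $z_t=\sum_jz_{j,t}$, so that $D_a(L)=\sum_tz_t$. Convexity gives, for every axis $a'$ and $|\beta|\le1/16$,
$$\ell_t(m+\beta v_{a'})\le\ell_t(m)+\tfrac1{16}Q_{a'}(\ell_t)+\beta D_{a'}(\ell_t). \tag{7}$$
Each $Q_{a'}(\ell_t)$ is nonnegative, and a phase uses only the axes $1$ and $a$. So the $Q$ terms sum to at most $\frac18\max_{a'}Q_{a'}(L)$.

(ii) The bet (1) satisfies $|\beta|\le C/\log^2T\le1/16$. Outside $C\log^2T$ transmission steps, the decision is $m+\beta\mathbf 1\{t>\tau\}v_a$. Each transmission step costs at most $C$ more. Moreover,
$$\mathbb E\Big[\sum_t\beta\mathbf 1\{t>\tau\}z_t\,\Big|\,a\Big]=-2Ad\eta\sum_{s<t}z_sz_t=-Ad\eta\Big(D_a(L)^2-\sum_tz_t^2\Big).$$
Average over $a$ and use $|z_t|\le NG\rho$.

(iii) A bet is nonzero only if $b\le K$. By (2) and (3),
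$$|\beta_i(t)|\le C\log T\cdot\eta\rho b\,\max\{1,(\rho^2b)^{-\bar h/2}\}.$$
If $\rho^2b\ge1$, this is at most $C\log T\cdot\eta\rho K\le C/\log T$. Otherwise, $\rho^2b\ge1/q$ and $\bar h\ge2$ bound it by
$$C\log T\cdot(\eta/\rho_*)\,q^{\bar h/2-1}=C/\log^2T .$$
In both cases $|\beta_i(t)|\le1/16$. So (7) applies, and all decisions lie in the convex hull of the anchors.

The Gaussian noise is symmetric, so the joint law of all decoded signs does not depend on $\epsilon$. The last term of (7) thus has mean zero at signaling steps.

Call a pair $(s,t)$ *near* if $|\lfloor t/b_0\rfloor-\lfloor s/b_0\rfloor|\le1$, and *far* otherwise. Cells that are equal or adjacent remain so when the scale doubles. Hence every far pair $s<t$ is linked at exactly one of the $J$ scales. Given the axis, scale and parity,
$$\mathbb E\,\omega_{i,j,I}=\theta^{\operatorname{dist}(j,i)}\sum_{s\in I}z_{j,s}/(G\rho b).$$
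Each step is a betting step with probability $1/2$, and each scale has probability $1/J$. Given $a$, the bets therefore contribute, in expectation,
$$-2Ad\eta\sum_{s<t\text{ far}}z_sz_t=-Ad\eta\,D_a(L)^2+Ad\eta\sum_{(s,t)\text{ near}}z_sz_t .$$
There are at most $3b_0K$ near ordered pairs, and $\rho^2b_0\le4N^2(\rho^2+1/q)$. Averaging over $a$ proves (iii).

(iv) Repeat each symbol $\lceil C\rho^{-2}\rceil$ times, so that it is flipped with probability at most $1/100$. By the Gilbert–Varshamov bound, a report of $C\log T$ bits has a binary code of length $C\log T$ and relative distance $1/4$. By Hoeffding's inequality, nearest-codeword decoding fails with probability at most $T^{-2}$ if the constant is large enough. All reports then take $C\rho^{-2}\log T$ steps.

This is at most $K$ once $\rho\ge C_0\eta\log^3T$, for a constant $C_0$. We fix the constant in the threshold accordingly, replacing $\rho_*$ by $C_0\rho_*$ with $C_0\ge1$. This changes only the constants in the estimates. The proof of (iii) does not depend on how reports are encoded, so it applies unchanged. $\square$

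### A.2 Proof of the theorems

Let $M$ be the number of phases of type (ii), and let $\sum'$ run over all phases but the last. Since $\eta T/q\le1/\eta$, Lemmas 2 and 3 give
$$\textsf{E-SReg}(T)\le C\Big(\frac{\log T}\eta+\eta{\sum_k}'K_k\rho_k^2+M\log^2T\Big),\qquad\textsf{E-CACV}(T)\le C(1+M\log^2T). \tag{8}$$

*Theorem 1.* Here $q=1$. A phase below the threshold has $K_k\ge\kappa T\log T>T$, so it is the last phase. Thus $M=0$, and the middle term of (8) is at most $\eta R^2T$. The regret bound follows.

Even after a decoding error, each unit holds a log-concave distribution on $\mathcal X$, never starts a phase of type (ii), and places bets of size at most $1/16$. Its decisions are therefore always feasible.

*Theorem 2.* Here $q=T^{1-2c}$. A phase of type (ii) lasts at least $\kappa/(\eta\rho_*\log^2T)$ steps, so
$$M\le Cq^{\bar h/2}\log^5T=C\,T^{\bar h(1/2-c)}\log^5T. \tag{9}$$

Let $t_k$ be the time at which phase $k$ ends. For $k\ge3$, (F2) gives $\rho_k^2\le C/(\eta t_{k-2})$. Consider the non-final phases with $t_{k-2}\in[u,2u)$. Each lasts at least $\kappa\sqrt{u/\eta}/\log^2T$ steps, and all but at most two lie within $[u,2u]$. So there are at most $2+C\sqrt{\eta u}\log^2T$ of them. Summing over $u=1,2,4,\dots$ bounds the total number of phases by
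$$C\sqrt{\eta T}\log^2T=C\,T^{(1-c)/2}\log^2T. \tag{10}$$
Each phase has $\eta K_k\rho_k^2\le R$, and $(1-c)/2\le c$. Substituting (9) and (10) into (8) proves the theorem. $\square$

## Appendix B. Proof of Theorem 3

Fix a radius $\rho\le\min\{R,1/N\}$ and an integer $n\le T$, both chosen below. Let $\Pi$ be the projection onto the ball of radius $\rho$. Put $w(x)=\|x-\Pi x\|$ and $\gamma=G/4$. We use
$$c_1(x)=G(\|x\|-\rho),\qquad\ell_{j,t}(x)=\gamma\big(g_{j,t}\,e_1^{\mathsf T}x+w(x)\big)+\tfrac\sigma2\|x\|^2 .$$
Both $g_{j,t}$ and $g_t=\sum_jg_{j,t}$ will lie in $[-1,1]$, so the assumptions hold. Since $N\ge2$,
$$\ell_t(x)\ge\gamma g_t\,e_1^{\mathsf T}\Pi x+\gamma w(x). \tag{11}$$
Comparing with $\pm\rho e_1$ shows that the regret of unit $i$ is at least
$$\gamma\rho\Big|\sum_tg_t\Big|+\gamma\sum_tg_t\,e_1^{\mathsf T}\Pi x_i(t)-\frac{N\sigma\rho^2T}2. \tag{12}$$
The inputs $g_{j,t}$ are constant on each of $n$ blocks of $K=\lfloor T/n\rfloor$ steps, and zero afterwards.

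### B.1 Key lemmas

Fix a block, and let $U=\sum_{i,t}w(x_i(t))$, summed over its steps. Starting from the true history before the block, consider three executions:

- the *real* one;
- the *clipped* one, in which edges carry $\Pi x_j(t)$ plus noise;
- the *mute* one, in which edges carry only noise.

Put $\psi=\min\{1,NU\}$.

**Lemma 4 (Comparing executions).** *We have $\mathrm{TV}(\text{clipped},\text{mute})\le N\rho\sqrt K$ and $\mathrm{TV}(\text{real},\text{clipped})\le2\,\mathbb E\psi$. The expectation may be taken in either the real or the clipped execution.*

*Proof.* The divergence of the clipped execution from the mute one is at most $N^2K\rho^2/2$. Pinsker's inequality gives the first bound.

For the second, couple the executions maximally at each step. While their histories agree, they separate at step $t$ with conditional probability at most $u_t=N\sum_jw(x_j(t))$. Computing $u_t$ in either execution, the probability of separating is at most
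$$\mathbb P(NU>1)+\mathbb E\sum_tu_t\mathbf 1\Big\{\sum_{s\le t}u_s\le1\Big\}\le2\,\mathbb E\psi.\qquad\square$$

**Lemma 5 (Decay along relays).** *Suppose the input of unit $o$ in the block is a fresh uniform sign $\xi$, all other inputs are zero, and $\operatorname{dist}(o,i)=h$. In the clipped execution, at every step of the block,*
$$|\mathbb E\,\xi\,e_1^{\mathsf T}\Pi x_i(t)|\le C\rho\,(\rho^2K)^{h/2}.$$

*Proof.* Let $\varphi$ be the standard Gaussian density in dimension at most $dN^2$. For $\|x\|\le N\rho\le1$, the ratio $\varphi(y-x)/\varphi(y)$ is at least $e^{-1-\|y\|}$. It differs from $1$ by at most $N\rho(1+\|y\|)e^{1+\|y\|}$. For laws $P,Q$ on such vectors $x$, integration and Pinsker's inequality give
$$\mathrm{KL}(P*\varphi\,\|\,Q*\varphi)\le\chi^2(P*\varphi\,\|\,Q*\varphi)\le C\rho^2\,\mathrm{TV}(P,Q)^2\le C\rho^2\,\mathrm{KL}(P\|Q). \tag{13}$$

Condition on all internal randomness and on the history before the block. For $r\ge1$, let $Z_r(t)$ collect the observations made in the first $t$ steps by the units at distance at least $r$ from $o$. Let $Z_0(t)$ contain $\xi$ and all observations from those steps. Write $I_r(t)=I(\xi;Z_r(t))$, so that $I_0\le\log2$.

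The new part of $Z_r(t)$ is $X$ plus independent Gaussian noise, where $X$ stacks clipped decisions of units at distance at least $r-1$. Thus $\|X\|\le N\rho$, and $(X,Z_r(t-1))$ is a function of $Z_{r-1}(t-1)$. Applying (13) conditionally on $Z_r(t-1)$ gives
$$I_r(t)-I_r(t-1)\le C\rho^2\,I(\xi;X\mid Z_r(t-1))\le C\rho^2I_{r-1}(t-1).$$
Hence $I_h(K)\le(C\rho^2K)^h$. The decisions of unit $i$ are functions of $Z_h(K)$, so Pinsker's inequality completes the proof. $\square$

### B.2 Proof of the theorem

**Canceling losses.** In each block, draw $\zeta$ uniformly from $\{-1,0,1\}$. Give inputs $\zeta$ and $-\zeta$ to units 1 and 2, and zero to the others. Then $g_t=0$ throughout. By (11) with comparator $0$, and by the violation guarantee, the expected sum of $U$ over all blocks is at most
$$\bar U=\min\{N\mathcal R/\gamma,\ V/G\}.$$
Take $n=\lceil240N\bar U\rceil+1$ and $\rho=\kappa\min\{K^{-1/2},1/n\}$, assuming for now that $n\le T$. Put $\delta=1/80$, and take $\kappa$ small enough that $N\rho\sqrt K\le\delta$.

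Some block has $\mathbb EU\le\bar U/n$. In this block, given any value of $\zeta$, we have $\mathbb E\psi\le\delta$ in the real execution. Lemma 4 then gives $\mathbb E\psi\le4\delta$ in the mute execution.

Now change the instance from this block on. Within the block, unit 1 receives a uniform sign $\xi$ and all other units receive zero. All later inputs are zero.

In the mute execution, unit 1 behaves as it did for $\zeta=\xi$, and the other units jointly behave as they did for $\zeta=0$. Subadditivity of $\min\{1,\cdot\}$ gives $\mathbb E\psi\le8\delta$ there, and hence $\mathbb E\psi\le9\delta$ in the clipped execution. By Lemma 4, the real and mute executions are within $19\delta<1/4$ in total variation.

In the mute execution, the decisions of unit 2 are independent of $\xi$. In the real one, therefore, $\mathbb E\,\xi\,e_1^{\mathsf T}\Pi x_2(t)\ge-\rho/2$. By (12),
$$\mathcal R\ge\frac{\gamma\rho K}2-\frac{N\sigma\rho^2T}2\ge\kappa\min\Big\{\sqrt{\frac Tn},\ \frac T{n^2}\Big\}. \tag{14}$$

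If $n\le T^{1/3}$, this gives $\mathcal R\ge\kappa T^{1/3}$. If $n>T^{1/3}$, including the case $n>T$, the same bound follows from $n\le C\mathcal R+2$. With $\bar U=N\mathcal R/\gamma$, the argument applies unchanged to $\mathcal X=\mathcal B$.

For $V\ge T^{1/3}$, the theorem is now proved, because $T/V^2\le T^{1/3}$. Assume $V<T^{1/3}$. Since $n\le CV$, (14) gives
$$\mathcal R\ge\kappa\min\{\sqrt T\,V^{-1/2},\ TV^{-2}\},$$
which is the claim for $h\le2$.

**A distant source.** Let $h\ge3$ and choose $o,i$ with $\operatorname{dist}(o,i)=h$. Give unit $o$ an independent uniform sign in each block, and give zero to the others. Khintchine's inequality gives $\mathbb E|\sum_tg_t|\ge K\sqrt{n/2}$. Apply Lemmas 4 and 5 in each block, and recall that the expected sum of $U$ is at most $V/G$. Then (12) yields
$$\mathcal R\ge\gamma\rho K\Big(\sqrt{n/2}-Cn(\rho^2K)^{h/2}-\frac{4NV}G\Big)-\frac{N\sigma\rho^2T}2 .$$
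Choose $n=\lceil(16NV/G)^2\rceil$, which is at most $T$ for large $T$, and
$$\rho=\kappa\min\{K^{-1/2}n^{-1/(2h)},\ n^{-1/2}\}.$$
For small $\kappa$, the bracket is at least $\sqrt n/4$ and the last term is at most $\gamma\rho K\sqrt n/8$. Hence
$$\mathcal R\ge\frac{\gamma\rho K\sqrt n}{8}\ge\kappa\min\{\sqrt T\,V^{-1/h},\ TV^{-2}\}.\qquad\square$$
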